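# Small Cardinality Repairs of Causal Effects Range from W[1]-Complete to W[P]-Complete

Claude

*Autonomous unpublished manuscript*

## Abstract

A cardinality repair is a set of tuples whose deletion moves an estimated average treatment effect into a target range. Gabbay et al. proved that minimizing a repair is NP-hard, both for arbitrary tuples and for subpopulations defined by patterns. They asked about its complexity when the output size $k$ is the parameter.

We show that the answer depends on the estimator and on the deletion model. Our instances have unboundedly many attributes, and the target is tested up to an inverse-polynomial tolerance.

- For linear regression on polynomially bounded integer data that stay well conditioned, tuple removal is W[1]-complete and pattern removal is W[3]-complete. Pattern removal becomes W[2]-complete if the pattern length is also a parameter.
- For inverse propensity weighting (IPW) with a regularized logistic model and data encoded in binary, all three problems are W[P]-complete. They remain W[SAT]-hard on polynomially bounded data.

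The IPW lower bounds hold even for distinguishing "$k$ deletions suffice" from "a constant fraction of the database must be deleted". They also hold when every fitted propensity score in the input is exactly $1/2$.

## 1 Introduction

Gabbay et al. [1] audit a causal estimate by finding a smallest set of tuples whose deletion brings it into a prescribed range. They call this problem CaRET. Their system, SubCure, searches heuristically for individual tuples or for a subpopulation described by a conjunctive pattern. It supports linear regression and IPW, with an incremental update for each.

An audit is most informative when the repair is small, and NP-completeness says little about that case. It does not distinguish tuples from patterns, or regression from IPW. Moreover, the reduction in [1] has no confounders and depends on large outcome values. The complexity in terms of output size is left open there. We therefore ask: **how hard is it to find a repair that is known to be small?**

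Two examples show where the difficulty comes from.

**Example 1.1 (One tuple holds the weights in place).** There is one confounder $z$, and every treated tuple has outcome 1. At $z=1$ place $3b$ treated tuples and $b$ controls with outcome 1. At $z=-1$ place $b$ treated tuples and $3b$ controls with outcome 0. Add one treated tuple at $z=-4b$.

The fitted logistic coefficient is 0, and the IPW estimate is $3/4$. If the last tuple is deleted, then as $b$ grows the coefficient tends to $\ln 3$ and the estimate tends to $1/2$. That tuple acts as a linear constraint on the propensity model. A system of such constraints can evaluate a circuit.

**Example 1.2 (Patterns must exclude every other tuple).** Take three tuples with attribute values $(1,0)$, $(0,1)$ and $(0,0)$. No pattern selects only the first two. In general, a set can be selected exactly when *for every* other tuple *there is* a predicate that holds on the set and fails on that tuple. Each of these quantifiers raises the problem by one level of the W-hierarchy.

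Table 1 gives the resulting classification.

| Estimator and data | Tuples (parameter $k$) | Patterns of length $\le\ell$ (parameter $k+\ell$) | Patterns (parameter $k$) |
|---|---|---|---|
| No confounders, unary | in P | W[2]-complete | W[3]-complete |
| Regression, unary, well conditioned | W[1]-complete | W[2]-complete | W[3]-complete |
| IPW, unary | W[SAT]-hard | W[SAT]-hard | W[SAT]-hard |
| IPW, binary | W[P]-complete | W[P]-complete | W[P]-complete |

*Table 1. Complexity of CaRET with the tolerance of Section 4. "Unary" and "binary" refer to the encoding of the integer data.*

The paper makes three contributions.

- **A linear gap for IPW (Sections 4 and 5.1).** It is W[P]-hard (W[SAT]-hard on unary data) to tell whether $k$ deletions suffice or more than $cn$ of the $n$ tuples are needed. Here $c>0$ is an absolute constant, so the gap is optimal up to a constant factor.
- **The cost of patterns (Sections 4 and 5.2).** Pattern removal is W[3]-hard with 0/1 data and no confounders. For well-conditioned regression on unary data, it therefore has no parameterized reduction to tuple removal unless W[1] = W[3].
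- **Limits of incremental updates (Section 6).** The upper bounds for regression come from a table-based form of the Woodbury update. IPW has no such update unless W[1] = W[SAT].

Proofs are in the Appendix.

## 2 Related Work

**Robustness to data removal.** Broderick, Giordano and Meager [2] proposed measuring robustness by worst-case deletions. For least squares, Moitra and Rohatgi [3] study a fractional version, with algorithms and conditional lower bounds in terms of the dimension. Freund and Hopkins [4] solve sign reversal for a binary treatment without confounders. Rubinstein and Hopkins [5] give certificates in higher dimensions and raise logistic regression as a next step.

Exact algorithms are also known when the adjustment is held fixed: for deletions with fixed residualized inputs [6], and for insertions with fixed nuisance models [7]. Our IPW lower bound comes from refitting the propensity model. The closest earlier results are the NP-completeness theorems of [1], and we reuse their idea of one identifier attribute per tuple.

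**Parameterized complexity in databases.** Few natural W[3]-complete problems are known. They include detecting inclusion dependencies, by Bläsius, Friedrich and Schirneck [8], and detecting independence statements [9]. Our pattern reductions follow [8] in starting from antimonotone formulas and in encoding hitting sets against an all-zero row.

**Circuits and unlearning.** Simulating gates by linear inequalities goes back to Dobkin, Lipton and Reiss [10]. Encoding $k\log n$ bits by $k$ choices is due to Abrahamson, Downey and Fellows [11]. Cherapanamjeri et al. [12] use $k$ deletions from a system of halfspace constraints to prove memory lower bounds for unlearning. The additional difficulty here is that a repair may delete any part of the circuit itself.

Recent preprints refute the Exponential Time Hypothesis (see [13]). No result below assumes it.

## 3 Background on Estimators and Parameterized Complexity

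**ATE estimators.** A database $D$ has $n$ tuples, with duplicates allowed. Tuple $i$ has a treatment $T_i\in\{0,1\}$, an integer outcome $O_i$, an integer confounder vector $z_i$, and categorical attributes used by patterns. We write $\mathrm{ATE}(D)$ for the estimate.

- With *no confounders*, it is the treated mean minus the control mean.
- For *regression*, it is the coefficient of $T$ in the least-squares fit of $O$ on $(1,T,z)$. We write $X$ for the design matrix.
- For *IPW*, put $s_i=2T_i-1$ and $\phi(t)=\ln(1+e^{-t})$, and fix a rational $\lambda>0$. Let $\theta$ minimize
$$L(\theta)=\sum_i\phi(s_i\,z_i\cdot\theta)+\tfrac\lambda2\|\theta\|^2 .$$
The propensity scores are $p_i=1/(1+e^{-z_i\cdot\theta})$. The estimate is the treated mean weighted by $1/p_i$ minus the control mean weighted by $1/(1-p_i)$.

These are the estimators of [1]. All models are refitted after a deletion.

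**The W-hierarchy.** We use the classes
$$\mathrm{FPT}\subseteq \mathrm{W}[1]\subseteq \mathrm{W}[2]\subseteq \mathrm{W}[3]\subseteq\dots\subseteq \mathrm{W}[\mathrm{SAT}]\subseteq \mathrm{W}[\mathrm{P}]$$
and the following standard facts [14].

- **(F1)** Clique is W[1]-complete, and Hitting Set is W[2]-complete.
- **(F2)** Weighted satisfiability asks for a satisfying assignment with exactly $k$ true variables. It is W[3]-complete for formulas $\bigwedge_h\bigvee_j\bigwedge_{x\in V_{h,j}}\neg x$, W[SAT]-complete for arbitrary formulas, and W[P]-complete for circuits.
- **(F3)** Consider deciding a first-order sentence on a finite relational structure, with the sentence length as parameter. For quantifier-free $\varphi$, this is in W[1] for sentences $\exists\bar x\,\varphi$, in W[2] for $\exists\bar x\,\forall y\,\varphi$, and in W[3] for $\exists\bar x\,\forall y\,\exists p\,\varphi$. Here $y$ and $p$ are single variables.
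- **(F4)** A problem is in W[P] if instances of size $N$ can be decided in polynomial time with $f(k)\log N$ nondeterministic bits.

Throughout, $f(k)$ denotes a computable function of the parameter.

## 4 Problem Formulation

Given a target $\mathrm{ATE}_d$ and a radius $\epsilon>0$, a *repair* is a nonempty set $\Gamma\subseteq D$ such that $\mathrm{ATE}(D\setminus\Gamma)$ is defined and lies within $\epsilon$ of $\mathrm{ATE}_d$. A *pattern* $\psi$ is a conjunction of equality predicates on attributes other than $T$ and $O$. It selects a set $\psi(D)$ of tuples.

**Problem 1 (Tuple removal).** Is there a repair of size at most $k$? The parameter is $k$.

**Problem 2 (Pattern removal).** Is there a repair $\psi(D)$ of size at most $k$? The parameter is $k$. In *short pattern removal*, $\psi$ must also have at most $\ell$ predicates, and the parameter is $k+\ell$.

Logistic fits are computed numerically, so we allow a tolerance. Each instance includes $\delta>0$, with the integer $1/\delta$ written in unary. We are promised that the answer is the same for the radii $\epsilon$ and $\epsilon+\delta$. A regression instance is *well conditioned* if $X^\top X\succeq\delta I$ after every deletion of at most $k$ tuples.

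Membership results concern instances that satisfy these promises. Our reductions produce only such instances, so all hardness results also hold for the exact problems of [1].

### Tuple Removal

The following proposition is the baseline for our separations.

**Proposition 4.1.** *On unary data, tuple removal is in P without confounders and is W[1]-complete for well-conditioned regression.*

For IPW, the problem lies at the top of the hierarchy.

**Theorem 4.2.** *Fix a rational $\lambda>0$. On binary-encoded data, tuple removal for IPW is W[P]-complete. Moreover, for an absolute constant $c>0$, it is W[P]-hard to distinguish the following cases:*

1. *Some $k$ deletions bring the estimate within $0.01$ of $3/8$.*
2. *Every deletion of at most $cn$ tuples leaves an estimate of at least $0.49$.*

*On unary data this distinction is W[SAT]-hard. In the hard instances, the outcomes are 0/1 and the two treatment groups have equal sizes and equal confounder means. Every propensity score fitted on $D$ equals $1/2$.*

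Thus, unless FPT = W[SAT], no algorithm with running time $f(k)N^{O(1)}$ can always return a repair of size at most $cn$ when one of size $k$ exists.

### Pattern Removal

**Theorem 4.3.** *On unary data, either without confounders or for well-conditioned regression, pattern removal is W[3]-complete and short pattern removal is W[2]-complete.*

*Hardness holds with no confounders, 0/1 data and target $\mathrm{ATE}_d=0$. On such data it is W[3]-hard even to distinguish a pattern repair of size at most $k$ from the absence of any pattern repair.*

**Proposition 4.4.** *For IPW, pattern removal and short pattern removal are W[P]-complete on binary-encoded data and W[SAT]-hard on unary data.*

## 5 The Hard Databases

### 5.1 Databases for Tuple Removal under IPW

Let $C$ be a circuit whose inputs form $k$ blocks of $q\ge1$ bits. An assignment is $w=(w_1,\dots,w_k)$ with $w_j\in\{0,1\}^q$. By De Morgan's laws, we may assume that $C$ consists of $g\ge1$ binary AND and OR gates applied to literals.

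The estimate will depend on two logistic coefficients, $y$ and $y'$. Each rises to $\ln3$ unless constraints hold it back, as in Example 1.1. A repair must release $y$ while $y'$ is still held.

Releasing $y$ requires one deletion per block, and these deletions specify an assignment. The circuit holds $y'$ only if that assignment satisfies $C$. Deleting gates can only release $y'$, so tampering with the circuit does not help.

**Coordinates.** The vector $\theta$ has the following coordinates:

- a coordinate $y$;
- a coordinate $x_{j,u}$ for each block $j$ and each nonzero $u\in\{0,1\}^q$;
- a coordinate $F_v$ for each gate $v$, where $y'$ denotes that of the output gate.

We identify a confounder vector $z$ with the linear form $\theta\mapsto z\cdot\theta$. Define $f_{j,u}=x_{j,u}$ for $u\ne0$ and $f_{j,0}=y-\sum_{u\ne0}x_{j,u}$. Then, identically,
$$\sum_u f_{j,u}=y\qquad\text{for every block } j. \tag{1}$$
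For a literal $v$ in block $j$, let $F_v$ be the sum of $f_{j,u}$ over all $u$ that falsify $v$.

A gate $v=v_1\wedge v_2$ has the *gate form* $F_{v_1}+F_{v_2}-F_v$. A gate $v=v_1\vee v_2$ has the two gate forms $F_{v_1}-F_v$ and $F_{v_2}-F_v$.

**Scales.** Put $W(v)=2^q$ for literals and $W(v)=1+W(v_1)+W(v_2)$ for gates. Let $W=\max_v W(v)$. For a small absolute rational constant $\eta>0$, set
$$m=2g+k2^q+1,\qquad b=\lceil(36+\lambda)m/\eta\rceil,\qquad M=b^2W.$$

**Tuples.** In the database $D_C$, every treated tuple has outcome 1. There are $16b$ *probes*:

| $z$ | Treated tuples | Controls | Outcome of the controls |
|---|---|---|---|
| $y$ | $3b$ | $b$ | 1 |
| $-y$ | $b$ | $3b$ | 0 |
| $y'$ | $3b$ | $b$ | 0 |
| $-y'$ | $b$ | $3b$ | 1 |

There are at most $m$ *constraint tuples*, all treated:

- for each gate form, one tuple whose $z$ is $M$ times that form;
- for each pair $(j,u)$, one *switch* with $z=-9bMf_{j,u}$;
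- one *balancer*, whose $z$ is chosen so that $\sum_i s_iz_i=0$ over the whole database.

Finally, each constraint tuple is accompanied by one control with $z=0$ and $O=0$, called a *filler*. Hence $16b\le n\le18b$, and there are at most $m$ confounders.

Let $\Gamma_w$ consist of the $k$ switches $(j,w_j)$.

**Lemma 5.1.** *For a sufficiently small absolute constant $\eta$, and $c=\eta/18$, the following hold.*

- *(a) All propensity scores fitted on $D_C$ equal $1/2$.*
- *(b) If $C(w)=1$, then $|\mathrm{ATE}(D_C\setminus\Gamma_w)-3/8|\le0.01$.*
- *(c) If $|\Gamma|\le cn$ and $\Gamma$ contains no $\Gamma_w$ with $C(w)=1$, then $\mathrm{ATE}(D_C\setminus\Gamma)\ge0.49$.*

*The same holds if the logistic model has an additional intercept, penalized or not.*

### 5.2 Databases for Pattern Removal

The input to this construction consists of $\nu$ *candidates* and $r$ *guards*, each a 0/1 vector over a common set of attributes, and an integer $1\le k\le\nu$. Add a new attribute $E$ and put $R=\nu(r+4k+6)$. The database has no confounders and contains:

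- an *anchor*, which is a control with $O=0$ and all attributes 0;
- for each candidate, one treated tuple with its vector, $E=0$ and $O=1$;
- for each guard, $\nu$ treated tuples with its vector, $E=0$ and $O=0$;
- *ballast* tuples, with $E=1$ and all other pattern attributes 0.

The ballast contains $k+1$ controls of each outcome. It also contains enough treated tuples to give the treated group exactly $R+k$ outcomes 1 and $R$ outcomes 0.

**Lemma 5.2.** *Deleting exactly the anchor and $k$ candidates gives the estimate 0. Conversely, suppose that deleting $\psi(D)$ gives an estimate below $1/(2n)$. Then $\psi$ selects the anchor, at least $k$ candidates, no guard tuple and no ballast.*

## 6 Incremental ATE Updates

The upper bounds in the first two rows of Table 1 rest on a strong form of incremental update.

**Definition 6.1 (Local update rule).** An estimator has a *local update rule* on a class of instances if the following can be computed in time $f(k)N^{O(1)}$ from an instance of size $N$:

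- A constant number of tables. Each is indexed by a constant number of tuples and has integer entries of absolute value $N^{O(1)}$.
- A test consisting of $f(k)$ look-ups, additions, subtractions, multiplications and comparisons. Given at most $k$ tuples, it accepts if they form a repair. It rejects if they do not form a repair for the radius $\epsilon+\delta$.

**Proposition 6.2.** *A local update rule places tuple removal in W[1], short pattern removal in W[2], and pattern removal in W[3].*

### 6.1 ATE Update for Linear Regression

Let $A=X^\top X$ and $H=XA^{-1}X^\top$. Let $a=XA^{-1}e_T$, where $e_T$ selects the treatment coefficient, and let $r$ be the vector of residuals. The Woodbury update used in [1] has the classical form
$$\mathrm{ATE}(D\setminus\Gamma)=\mathrm{ATE}(D)-a_\Gamma^\top(I-H_{\Gamma\Gamma})^{-1}r_\Gamma. \tag{2}$$
It reads $O(k^2)$ stored numbers, however many confounders there are.

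**Proposition 6.3.** *On unary data, the estimator without confounders and well-conditioned regression have local update rules.*

### 6.2 ATE Update for IPW

The IPW update of [1] takes a Fisher step and then recomputes the weights. Theorem 4.2 and Proposition 6.2 together rule out replacing it by an analogue of (2).

**Corollary 6.4.** *Unless W[1] = W[SAT], IPW has no local update rule, even on unary data with $\epsilon=\delta=1/20$.*

There is also a barrier to improving on exhaustive search, which uses $O(n^k)$ refits.

**Corollary 6.5.** *Fix $k\ge3$ and $0<\gamma<1$. Suppose that tuple removal for IPW with budget $k$, at most $n$ confounders and $\beta$-bit entries can be decided in time $n^{k-\gamma}\beta^{O(1)}$. Then satisfiability of arbitrary circuits with $\nu$ inputs and $g$ gates can be decided in time $2^{(1-\gamma/k)\nu}(g+\nu)^{O(1)}$.*

By a theorem of Williams [15], such a satisfiability algorithm would imply $\mathrm{NEXP}\not\subseteq\mathrm{P/poly}$.

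## 7 Conclusion & Future Work

Parameterizing by output size separates variants of CaRET that NP-completeness treats alike, provided the W-hierarchy is strict. For well-conditioned regression on unary data, patterns raise the complexity from W[1] to W[3]. For IPW, refitting the propensity model already makes the problem hard for every level W[$t$].

These are worst-case results with many attributes, and they do not conflict with the experiments in [1]. Three questions remain open:

- For IPW on unary data, we prove W[SAT]-hardness and membership in W[P], but do not determine the exact class.
- Our IPW databases have perfect overlap before deletion, but they contain tuples with very large confounder values and need not retain overlap. Does tuple removal fall to W[1] if overlap survives every deletion of $k$ tuples?
- Our upper bounds for regression use tolerance and conditioning. We do not know whether they hold without these assumptions.

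## References

[1] Y. Gabbay, H. Guan, S. Almagor, E. K. Rezig, B. Youngmann, B. Salimi. Stress-testing causal claims via cardinality repairs. arXiv:2512.02491, 2025.

[2] T. Broderick, R. Giordano, R. Meager. An automatic finite-sample robustness metric: when can dropping a little data make a big difference? arXiv:2011.14999, 2020.

[3] A. Moitra, D. Rohatgi. Provably auditing ordinary least squares in low dimensions. arXiv:2205.14284, 2022.

[4] D. Freund, S. B. Hopkins. Towards practical robustness auditing for linear regression. arXiv:2307.16315, 2023.

[5] I. Rubinstein, S. B. Hopkins. Robustness auditing for linear regression: to singularity and beyond. arXiv:2410.07916, 2024.

[6] L. D. Konrad, N. Kuschnig. Finding most influential sets. arXiv:2606.05919, 2026.

[7] K. Kim. Data-poisoning audits for causal effect estimation. arXiv:2607.19692, 2026.

[8] T. Bläsius, T. Friedrich, M. Schirneck. The complexity of dependency detection and discovery in relational databases. arXiv:2103.13331, 2021.

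[9] M. Hannula, B.-K. Song, S. Link. An algorithm for the discovery of independence from data. arXiv:2101.02502, 2021.

[10] D. Dobkin, R. J. Lipton, S. Reiss. Linear programming is log-space hard for P. *Information Processing Letters* 8, 1979.

[11] K. Abrahamson, R. Downey, M. Fellows. Fixed-parameter tractability and completeness IV. *Annals of Pure and Applied Logic* 73, 1995.

[12] Y. Cherapanamjeri, S. Garg, N. Rajaraman, A. Sekhari, A. Shetty. The space complexity of learning-unlearning algorithms. arXiv:2506.13048, 2025.

[13] A refutation of #ETH via ring CSPs, and its algorithmic consequences. arXiv:2612.34699, 2026.

[14] J. Flum, M. Grohe. *Parameterized Complexity Theory*. Springer, 2006.

[15] R. Williams. Improving exhaustive search implies superpolynomial lower bounds. *SIAM Journal on Computing* 42, 2013.

[16] M. Grötschel, L. Lovász, A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

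## Appendix A: Proofs

### A.1 Proof of Lemma 5.1

We include an intercept $\alpha$, so tuple $i$ has logit $\alpha+z_i\cdot\theta$. For the model of Section 3, fix $\alpha=0$ throughout.

By construction, $\sum_i s_iz_i=0$ and $\sum_i s_i=0$. The gradient of the strictly convex objective therefore vanishes at the origin. This proves (a). It also shows that the two groups have equal sizes and equal confounder means.

Now let $|\Gamma|\le cn$, so that $|\Gamma|\le\eta b$. This covers $\Gamma_w$, since $k\le m\le\eta b/36\le cn$. Let $(\alpha,\theta)$ be the fit on $D_C\setminus\Gamma$. Assume $\eta\le1/2$. All constants in $O(\cdot)$ below are absolute.

**Step 1: surviving constraints almost hold.** The optimal objective is at most its value at the origin, which is less than $n$. Since $\phi(t)\ge-t$, every surviving tuple satisfies
$$s_i(\alpha+z_i\cdot\theta)>-n.$$
Controls survive at both $z=y$ and $z=-y$, so $\alpha<n$. Every surviving treated tuple thus has $z\cdot\theta>-2n\ge-36b$.

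Put $\xi=36b/M$, so that $W\xi=36/b\le\eta$. At the fit,
$$\text{each surviving gate form is}\ \ge-\xi,\qquad f_{j,u}\le\xi\ \text{ for each surviving switch}. \tag{3}$$

**Step 2: comparison points.** Let $\rho=\ln3$. For an assignment $w$, define $\theta^w$ by

- $y=\rho$;
- $f_{j,w_j}=\rho$, and $f_{j,u}=0$ for $u\ne w_j$;
- $F_v=0$ for gates that are true under $w$, and $F_v=\rho$ for gates that are false.

These values agree with (1). By definition, a literal also has $F_v=0$ if it is true and $F_v=\rho$ if it is false.

Every gate form takes a value in $[0,2\rho]$ at $\theta^w$. Indeed, a false AND gate has a false input, and a false OR gate has two. The balancer is
$$z^*=9bMk\,y-M\sum(\text{gate forms})-4b(y+y').$$
There are at most $2g$ gate forms and $4g\le b$, so
$$z^*\cdot\theta^w\ge\rho(9bM-bM-8b)\ge0.$$
Hence every constraint tuple outside $\Gamma_w$ has $z\cdot\theta^w\ge0$.

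Call $\theta^\circ$ *admissible* if $\theta^\circ=0$, or if $\theta^\circ=\theta^w$ with $\Gamma_w\subseteq\Gamma$. At an admissible point with intercept 0, each surviving constraint tuple or filler has loss at most $\ln2$. The penalty is at most $\lambda m\rho^2/2\le\lambda m$. Together these terms are at most $(2+\lambda)m\le\eta b$.

**Step 3: the probes determine the estimate.** Let $h(t)=3\phi(t)+\phi(-t)$. This function is strictly convex, is minimized at $\rho$, and satisfies $h'(0)=-1$ and $h(t)\ge|t|$. The total loss of all probes is $bG$, where
$$G(\alpha,y,y')=h(y+\alpha)+h(y-\alpha)+h(y'+\alpha)+h(y'-\alpha).$$
Each class of identical probes loses at most an $\eta$ fraction of its members. The surviving probes therefore have loss between $(1-\eta)bG$ and $bG$.

Comparing the fit with an admissible point gives
$$(1-\eta)G(\alpha,y,y')\le G(0,y^\circ,y'^\circ)+\eta.$$
Since $y^\circ,y'^\circ\in\{0,\rho\}$, it follows that
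$$G(\alpha,y,y')\le G(0,y^\circ,y'^\circ)+O(\eta). \tag{4}$$
In particular, $\alpha$, $y$ and $y'$ are bounded by an absolute constant. So are all the control weights $1+e^{\alpha+z\cdot\theta}$.

The surviving controls with outcome 1 have total weight $b(U+O(\eta))$, and those with outcome 0 have total weight $b(V+O(\eta))$, where
$$U=4+e^\alpha(e^{y}+3e^{-y'}),\qquad V=4+e^\alpha(3e^{-y}+e^{y'}).$$
The error terms account for deleted probes and for fillers. The weighted treated mean is exactly 1. Therefore
$$\mathrm{ATE}(D_C\setminus\Gamma)=\frac{V}{U+V}+O(\eta). \tag{5}$$

**Step 4: proof of (b).** Let $\Gamma=\Gamma_w$ with $C(w)=1$. Using (3), we show by induction that the fit has $F_v\le W(v)\xi$ for every $v$ that is true under $w$.

- For a true literal, $F_v$ is a sum of at most $2^q$ forms $f_{j,u}$, all with $u\ne w_j$. Their switches survive.
- A true AND gate has two true inputs, and $F_v\le F_{v_1}+F_{v_2}+\xi$.
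- A true OR gate has a true input $v_i$, and $F_v\le F_{v_i}+\xi$.

Thus $y'\le\eta$. Applying (4) with $\theta^w$ gives $G(\alpha,y,y')\le G(0,\rho,0)+O(\eta)$.

By strict convexity, $G\ge2h(y)+2h(y')$, with equality only at $\alpha=0$. Since $h$ decreases strictly to the left of $\rho$, the point $(0,\rho,0)$ is the unique minimizer of $G$ on $\{y'\le0\}$.

It follows that $(\alpha,y,y')\to(0,\rho,0)$ as $\eta\to0$, uniformly over all instances. Otherwise, boundedness would give a different limit point with $y'\le0$ and $G\le G(0,\rho,0)$. At $(0,\rho,0)$ we have $U=10$ and $V=6$, so (5) tends to $3/8$.

**Step 5: proof of (c).** There are two cases.

*Some block retains all its switches.* Then (1) and (3) give $y\le2^q\xi\le\eta$. The tangent bound $h(t)\ge h(0)-t$ gives $G\ge G(0,0,0)-2y-2y'$. By (4) with $\theta^\circ=0$, we obtain $y'\ge-O(\eta)$. Hence
$$U\le4+4e^\alpha+O(\eta),\qquad V\ge4+4e^\alpha-O(\eta).$$
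By (5), the estimate is at least $1/2-O(\eta)$.

*Every block loses a switch.* Then $\Gamma_w\subseteq\Gamma$ for some $w$, and $C(w)=0$ by hypothesis. The admissible point $\theta^w$ has $y=y'=\rho$. The point $(0,\rho,\rho)$ is the unique global minimizer of $G$. By (4) and the compactness argument of Step 4, $(\alpha,y,y')\to(0,\rho,\rho)$ uniformly as $\eta\to0$. There $U=V=8$, so the estimate tends to $1/2$.

A sufficiently small absolute $\eta$ makes all these errors at most $0.01$. ∎

### A.2 Proofs of Theorem 4.2, Proposition 4.4 and Corollary 6.5

**Hardness.** Take an instance $(C_0,k)$ of weighted circuit satisfiability with $\nu\ge\max(2,k)$ inputs, and let $q=\lceil\log_2\nu\rceil$. Build a circuit $C$ on $k$ blocks of $q$ bits. It checks that the blocks name $k$ distinct inputs of $C_0$, and evaluates $C_0$ with exactly those inputs true.

The circuit $C$ has polynomial size and is satisfiable exactly when $(C_0,k)$ is a yes-instance. Since $W\le2^g(2^q+1)$, the database $D_C$ can be written in binary in polynomial time. Set $\mathrm{ATE}_d=3/8$ and $\epsilon=\delta=1/20$.

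(⇒) If $C(w)=1$, then Lemma 5.1(b) gives case 1 of the theorem, and $\Gamma_w$ is a repair of size $k$.

(⇐) If $C$ is unsatisfiable, then Lemma 5.1(c) gives case 2. Since $0.49>3/8+\epsilon+\delta$, there is no repair of size at most $cn$, even for the larger radius.

If $C_0$ is a formula, then $C$ can be taken to be a formula of polynomial size. In that case $W\le g+(g+1)2^q$, so all entries are polynomially bounded. Fact (F2) gives both hardness claims.

**Patterns.** Add attributes $B_{j,u}$ that are not confounders. Set $B_{j,u}=1$ on switch $(j,u)$ and on all switches of other blocks. Set it to 0 on every other tuple. The pattern $\bigwedge_j(B_{j,w_j}=1)$ has length $k$ and selects exactly $\Gamma_w$. The converse direction already covers all sets of size at most $cn$.

**Membership.** Guess $\Gamma$, and for short pattern removal also guess the predicates. For pattern removal, check that the conjunction of all predicates shared by $\Gamma$ selects no other tuple. Check that both treatment groups survive.

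The objective is $\lambda$-strongly convex, and its minimizer has norm at most $\sqrt{2n/\lambda}$. The ellipsoid method for convex minimization [16] therefore computes the minimizer to any polynomial number of bits in polynomial time.

The logarithm of weight $i$ is $\phi(s_i z_i\cdot\theta)$. It is 1-Lipschitz in $z_i\cdot\theta$ and lies in $[0,n]$ at the optimum. So the estimate can be computed within $\delta/4$ in polynomial time. Accept if the computed value is within $\epsilon+\delta/2$ of the target. Fact (F4) gives membership in W[P].

**Corollary 6.5.** Divide the $\nu$ inputs of the given circuit into $k$ blocks of $q=\lceil\nu/k\rceil$ bits, padding if necessary. Then $D_C$ has $n=O(2^q+g)$ tuples, at most $n$ confounders, and entries of $\beta=O(q+g)$ bits. It can be built in time $n^2\beta^{O(1)}$. Since $2<k-\gamma$, the total time is $n^{k-\gamma}\beta^{O(1)}$, which gives the claimed bound. ∎

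### A.3 Proof of Proposition 6.2

Choose an integer $Q=N^{O(1)}$, at least 2, that exceeds the absolute values of all table entries. Form a structure whose elements are:

- the tuples;
- the predicates satisfied by at least one tuple, together with an always-true predicate;
- the digits $0,\dots,Q-1$.

Its relations record these sorts, the tables, the order on digits, the digit arithmetic $d_1d_2+d_3+d_4=d_5Q+d_6$, and the relation $\mathrm{Sat}(p,t)$ stating that tuple $t$ satisfies predicate $p$.

Every integer computed by the test has at most $2^{O(f(k))}$ digits in base $Q$. Quantify existentially over all digits, signs and carries. This gives an existential formula $\mathrm{Good}(x_1,\dots,x_k)$ stating that the set $\{x_1,\dots,x_k\}$ passes the test. Its length is bounded by a function of $k$. Repetitions among the $x_i$ represent smaller sets.

Write $y\in\bar x$ for $\bigvee_i y=x_i$. With variables restricted to their sorts, tuple removal, short pattern removal and pattern removal are expressed, respectively, by
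$$\exists\bar x\ \mathrm{Good}(\bar x),$$
$$\exists\bar x\,\exists p_1\cdots\exists p_\ell\,\forall y\ \Big[\mathrm{Good}(\bar x)\wedge\Big(y\in\bar x\leftrightarrow\bigwedge_j\mathrm{Sat}(p_j,y)\Big)\Big],$$
$$\exists\bar x\,\forall y\,\exists p\ \Big[\mathrm{Good}(\bar x)\wedge\Big(y\in\bar x\vee\big(\neg\mathrm{Sat}(p,y)\wedge\bigwedge_i\mathrm{Sat}(p,x_i)\big)\Big)\Big].$$
The last sentence says that the predicates shared by $\bar x$ exclude every other tuple. Move the quantifiers of $\mathrm{Good}$ into the first block and apply (F3). ∎

### A.4 Proof of Proposition 6.3

Consider regression first. Because the data and $1/\delta$ are unary, the norms of $A$, $A^{-1}$, $a$ and $r$ are all $N^{O(1)}$, and so is $|\mathrm{ATE}(D)|$.

For $|\Gamma|\le k$, conditioning gives
$$X_\Gamma^\top X_\Gamma\preceq A-\delta I\preceq(1-\delta/\|A\|)A.$$
Hence $I-H_{\Gamma\Gamma}\succeq(\delta/\|A\|)I$, and its inverse has norm $N^{O(1)}$.

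Round $H$, $a$, $r$ and $\mathrm{ATE}(D)$ to multiples of $1/Q$, for a sufficiently large $Q=N^{O(1)}$ whose exponent does not depend on $k$. By the bounds above, this changes (2) by at most $\delta/4$ for every such $\Gamma$. Store the numerators in tables.

Widen the target interval by $\delta/2$ on each side. Clip its endpoints to a polynomial range that strictly contains all possible values, and round them with error at most $\delta/8$. By Cramer's rule, comparing the rounded value of (2) with these endpoints takes $f(k)$ integer operations. This is the required test.

Without confounders, store each tuple's treatment and outcome, along with the size and outcome sum of each group. The test updates these four totals, checks that both groups are nonempty, and makes the same comparison. ∎

### A.5 Proof of Proposition 4.1

Without confounders, dynamic programming lists, for each group, all attainable pairs of a number of deleted tuples and their outcome sum. There are polynomially many pairs, and one pair from each group determines the estimate. So the problem is in P.

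For regression, membership in W[1] follows from Propositions 6.2 and 6.3. For hardness, take a Clique instance with $\nu\ge k\ge2$ vertices and $e_0$ edges.

Give each vertex $v$ a vector $z_v\in\{0,1\}^d$. There is one coordinate per edge, equal to 1 at its endpoints. There are also $3\nu-3\deg v$ coordinates equal to 1 only at $v$. Thus $\|z_v\|^2=3\nu-2\deg v$.

Let $\Gamma$ be a set of vertices spanning $e(\Gamma)$ edges, and let $S$ be its complement. Since $\sum_{v\in S}\deg v=e_0+e(S)-e(\Gamma)$,
$$\Big\|\sum_{v\in S}z_v\Big\|^2=3\nu|S|-2e_0+2e(\Gamma). \tag{6}$$

For a large integer $M$, the database contains:

- for each vertex $v$, one treated tuple with confounders $z_v$ and $O=1$;
- for each of the $2d$ signed unit vectors, $M$ treated tuples with that vector and $O=0$;
- $M$ controls with $z=0$ and $O=0$.

Delete at most $k$ tuples, and let $S$ be the set of surviving vertices. The controls force the intercept to be 0. The estimate $\tau$ is therefore the intercept of the regression within the treated group. That regression has normal equations
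$$(MK+\Delta)(\tau,\mu)=u,\qquad K=\mathrm{diag}(2d,2,\dots,2),\qquad u=\sum_{v\in S}(1,z_v).$$
Here $\Delta$ is the sum of the outer products $(1,z)(1,z)^\top$ over surviving vertex tuples, minus the same sum over the other deleted treated tuples. Both $\|\Delta\|$ and $\|u\|$ are $\nu^{O(1)}$, independently of $M$. For $M\ge\|\Delta\|$, the Neumann series gives
$$2dM\tau=|S|-\frac{(\Delta K^{-1}u)_1}{M}+O\!\Big(\frac{\nu^{O(1)}}{M^2}\Big). \tag{7}$$

If $\Gamma$ consists of $k$ vertex tuples, then the first row of $\Delta$ is $u^\top$. By (6),
$$(\Delta K^{-1}u)_1=J+e(\Gamma),\qquad J=\frac{(\nu-k)^2}{2d}+\frac{3\nu(\nu-k)}2-e_0.$$
Define the target by
$$2dM\cdot\mathrm{ATE}_d=\nu-k-\frac{J+\binom k2}{M},\qquad \epsilon=\delta=\frac1{8dM^2}.$$
Take $M$ to be a sufficiently large fixed power of $\nu$. In particular, the error term in (7) is then below $1/(4M)$.

(⇒) Deleting a $k$-clique gives an estimate within $\epsilon$ of the target.

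(⇐) Deleting any other $k$ vertices makes $2dM\tau$ exceed its target by more than $3/(4M)$. The estimate then misses by more than $\epsilon+\delta$. Every other deletion of at most $k$ tuples has $|S|\ge\nu-k+1$, so $2dM\tau$ exceeds its target by at least $1/2$.

Finally, at least $M/2$ copies of every repeated tuple survive. The quadratic form of $X^\top X$ at $(\alpha,\tau,\mu)$ is therefore at least
$$\tfrac M2\big(\alpha^2+2d(\alpha+\tau)^2+2\|\mu\|^2\big)\ge\tfrac M6\big(\alpha^2+\tau^2+\|\mu\|^2\big).$$
So the instance is well conditioned. ∎

### A.6 Proof of Lemma 5.2

A pattern selects either all ballast tuples or none. Suppose it selects them. Its predicates then require the value 0 on attributes other than $E$, and possibly require $E=1$.

- If it does not require $E=1$, it also selects the anchor. No control remains, and the estimate is undefined.
- If it requires $E=1$, it selects exactly the ballast. The estimate is $1/(r+1)\ge1/n$.

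Now suppose the ballast survives, and that $i$ candidates and $i'$ guard tuples are deleted. For a pattern, either $i'=0$ or $i'\ge\nu$. The treated group has size $n_1=2R+k-i-i'\in[R,n]$ and mean
$$\frac12+\frac{k-i+i'}{2n_1}.$$

If the anchor survives, the control mean is $\frac12-\frac1{4k+6}$. The estimate is then at least
$$\frac1{4k+6}-\frac\nu{2R}\ge\frac1{8k+12}\ge\frac1n.$$

If the anchor is deleted, the estimate is $(k-i+i')/(2n_1)$. This is 0 when $i=k$ and $i'=0$. It is below $1/(2n)$ only if $i\ge k+i'$. Since $i\le\nu$ and $k\ge1$, that forces $i'=0$ and $i\ge k$. ∎

### A.7 Proof of Theorem 4.3

Membership follows from Propositions 6.2 and 6.3.

Both reductions use the database of Section 5.2, with budget $k+1$, target 0 and $\epsilon=\delta=1/(5n)$. Regression on $(1,T)$ gives the difference of means. Deleting at most $k+1$ tuples leaves both groups nonempty, so $X^\top X$ has determinant at least 1 and trace at most $2n$. Its least eigenvalue is thus at least $1/(2n)$, and the instances are well conditioned.

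**W[3]-hardness.** Let $\Phi=\bigwedge_{h=1}^r\bigvee_j\bigwedge_{x\in V_{h,j}}\neg x$ have $\nu\ge k$ variables. Introduce an attribute $B_{h,j}$ for each innermost conjunction and an attribute $S_x$ for each variable.

- Variable $x$ gives a candidate with ones exactly on $S_x$ and on those $B_{h,j}$ with $x\in V_{h,j}$.
- Index $h$ gives a guard with ones exactly on the attributes $B_{h,j}$, for all $j$.

(⇒) Suppose that setting exactly the variables of a $k$-set $Y$ to true satisfies $\Phi$. For each $h$, choose $j(h)$ with $Y\cap V_{h,j(h)}=\emptyset$. The pattern
$$(E=0)\wedge\bigwedge_h(B_{h,j(h)}=0)\wedge\bigwedge_{x\notin Y}(S_x=0)$$
selects exactly the anchor and the candidates in $Y$. By Lemma 5.2, this is a repair of size $k+1$.

(⇐) Suppose that $\psi(D)$ is a repair of any size for the radius $\epsilon+\delta<1/(2n)$. By Lemma 5.2, $\psi$ selects the anchor, so all its predicates require the value 0. It excludes every guard $h$, so for each $h$ it contains a predicate $B_{h,j(h)}=0$.

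The set $Y$ of selected candidates therefore avoids every $V_{h,j(h)}$, and $|Y|\ge k$. Any $k$-subset of $Y$ satisfies $\Phi$. By (F2), this proves W[3]-hardness, including the stronger distinction stated in the theorem.

**W[2]-hardness.** Take a Hitting Set instance with sets $Y_1,\dots,Y_r$ and parameter $\ell$. Introduce one attribute $B_u$ for each element $u$. The guards are the incidence vectors of the sets. Use a single all-zero candidate, so that $\nu=k=1$. Allow two deletions and $\ell+1$ predicates.

(⇒) A hitting set $P$ of size at most $\ell$ gives the pattern $(E=0)\wedge\bigwedge_{u\in P}(B_u=0)$. It selects exactly the anchor and the candidate, which form a repair.

(⇐) By Lemma 5.2, a repairing pattern for the radius $\epsilon+\delta$ selects the anchor and excludes the ballast and the guards. All its predicates therefore require the value 0, and one of them is $E=0$. The remaining predicates, at most $\ell$ of them, exclude every guard. Their elements form a hitting set. ∎
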